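\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\Cov}{Cov}

\title{The gap between the eigenvalue bound and the max-$k$-cut of a strongly regular graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dam and Sotirov gave a closed form for the semidefinite programming bound on the max-$k$-cut of a strongly regular graph. We study how far this bound can be from the optimum, measuring a cut by its gain over a random partition.

For the Latin square parameters with $q^4$ vertices and smallest eigenvalue $-(q+1)$, where $q$ is a prime power, we determine the smallest possible gain of a maximum $k$-cut up to an absolute constant factor, for every $k\geq2$. The bound has the right order for all graphs with these parameters precisely when $k=O(q\log q)$ or $k=\Omega(q^3/\log q)$.

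We also construct strongly regular graphs on $n$ vertices for which the bound overestimates the gain by a factor $\Omega(k^{1/12}/\log^2n)$. Thus a loss that is polynomial in $k$ occurs even when $k$ is polylogarithmic in $n$.
\end{abstract}

\section{Introduction}

A $k$-cut of a graph $G=(V,E)$ on $n$ vertices is a partition of $V$ into at most $k$ classes, and its size is the number of edges between different classes. We write $\mc_k(G)$ for the largest such size. A random partition leaves $|E|/k$ edges uncut on average. The \emph{gain} $g_k(G)\in[0,1]$ is the fraction of this number that an optimal partition saves:
\[
\mc_k(G)=\Bigl(1-\frac{1-g_k(G)}{k}\Bigr)|E|.
\]

The standard semidefinite programming (SDP) relaxation of the problem is due to Frieze and Jerrum \cite{FJ}. Van Dam and Sotirov \cite{DS} derived from it the bound $\frac{n(k-1)}{2k}\lambda_{\max}$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue. For $k=2$ this is the bound of Mohar and Poljak \cite{MP}. They also solved the relaxation for strongly regular graphs. For valency $\kappa$ and smallest eigenvalue $s$, the resulting bound reads
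\begin{equation}\label{bound}
g_k(G)\leq \bar g_k(G):=\min\Bigl\{\frac{k-1}{h-1},\,1\Bigr\},\qquad h=1-\frac{\kappa}{s}.
\end{equation}
Here $h$ is the Hoffman bound on the chromatic number, and the first term is the eigenvalue bound. They showed that triangle inequalities improve \eqref{bound} only for the pentagon, and found small examples in which independent set inequalities do improve it.

Further graphs that attain the eigenvalue bound were given by Nikiforov \cite{Nik}. The conjecture on Hamming graphs from \cite{DS} was proved by Brouwer, Cioab\u{a}, Ihringer, and McGinnis \cite{BCIM}. For $k=2$, Glock, Janzer, and Sudakov \cite[Thm.~2.4]{GJS} showed that \eqref{bound} is tight up to a constant factor for strongly regular graphs with $\kappa\leq0.99n$. Tate and Gupta \cite{TG} found by computer some small strongly regular graphs for which it is not attained. We have found no published result on the order of the worst ratio $g_k/\bar g_k$ when $k$ grows.

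\medskip\noindent{\bf Main results and outline.}
In Section \ref{sec:srg} we describe random strongly regular graphs $G(d,q)$ on $q^{2d}$ vertices, of the type introduced by Wallis \cite{Wal}, Fon-Der-Flaass \cite{FDF}, and Muzychuk \cite{Muz}. In Section \ref{sec:lower} we prove a lower bound on the gain of regular graphs with few triangles on each edge, uniformly in $k$.

In Section \ref{sec:plane} we show that $G(2,q)$ matches this lower bound. This gives our first main result, Theorem \ref{thm:sharp}. For every prime power $q$ and every $k\geq2$, the minimum of $g_k$ over all strongly regular graphs with the parameters of $G(2,q)$ is
\[
\Theta\Bigl(\min\Bigl\{\frac{k}{q^2},\ \sqrt{\frac{k\log q}{q^3}},\ 1\Bigr\}\Bigr).
\]
The bound \eqref{bound} accounts for the first and last terms only. We also draw consequences for the chromatic number and for the relaxation with triangle and independent set inequalities.

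In these examples $k$ is a power of $n$. Our second main result, Theorem \ref{thm:few} in Section \ref{sec:few}, shows that far fewer classes suffice. If $q$ is a power of $2$ and $q^2\leq k\leq q^d$, then with positive probability $G(d,q)$ has $g_k/\bar g_k=O(q^{-1/6}\log^2n)$. In particular, for every $k\geq16$ there is a primitive strongly regular graph with $n\geq\exp(k^{1/48})$ and $g_k/\bar g_k=O(k^{-1/24})$. Apart from the exponent of the ratio this is best possible, since always $g_k/\bar g_k\geq1/(3k)$.

Throughout, logarithms are natural and all implied constants are absolute.

\section{Strongly regular graphs and the SDP bound}\label{sec:srg}

\subsection{The relaxation}

The relaxation considered in \cite{DS} is
\begin{equation}\label{sdp}
\max\Bigl\{\sum_{ij\in E}(1-y_{ij}):\ y_{ii}=1\ (i\in V),\ kY-J\succeq0,\ Y\geq0\Bigr\}.
\end{equation}
It can be strengthened by the triangle inequalities $y_{ij}+y_{il}\leq1+y_{jl}$, and by the independent set inequalities $\sum_{\{i,j\}\subseteq U}y_{ij}\geq1$ for $|U|=k+1$. For a strongly regular graph and $2\leq k<n$, the value of \eqref{sdp} is $\min\{\frac{n(k-1)}{2k}(\kappa-s),|E|\}$, see \cite[\S4.2]{DS}. This is \eqref{bound}.

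Suppose that $k$ divides $k'$. Merge the classes of an optimal $k'$-cut at random into $k$ groups of $k'/k$ classes, cf.\ \cite[Thm.~2]{Nik}. A cut edge remains cut with probability $\frac{k'(k-1)}{k(k'-1)}$, so every graph with an edge satisfies
\begin{equation}\label{merge}
g_k\geq\frac{k-1}{k'-1}\,g_{k'}.
\end{equation}

In a strongly regular graph, the eigenspace of $s$ provides unit vectors with inner product $s/\kappa$ on every edge. Hyperplane rounding \cite{GW} therefore gives $g_2\geq2|s|/(\pi\kappa)$. Now form $\lfloor k/2\rfloor$ disjoint pairs of colors and color the vertices at random. If a vertex receives a paired color, let its side in an optimal $2$-cut decide between the two colors of the pair. This shows that $g_k\geq\frac{2\lfloor k/2\rfloor}{k}g_2\geq\frac23g_2$, and hence $g_k\geq\bar g_k/(3k)$.

\subsection{The graphs $G(d,q)$}

Let $q$ be a prime power and $d\geq2$, and put
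\[
N=q^d,\qquad M=q^{d-1},\qquad R=\frac{N-1}{q-1}.
\]
The affine space $\F_q^d$ has $R$ lines through each point and $R$ parallel classes of hyperplanes. For every point $x$, choose a random bijection from the lines through $x$ to the parallel classes. For every line $L\ni x$, label the $q$ hyperplanes of the assigned class by a random bijection with $\F_q$. Let $\pi_{x,L}(y)$ be the label of the hyperplane that contains $y$. All choices are uniform and independent.

The graph $G(d,q)$ has vertex set $\F_q^d\times\F_q^d$, so $n=N^2$. Each \emph{fiber} $\{x\}\times\F_q^d$ is a clique. For $x\neq x'$, we join $(x,y)$ and $(x',y')$ if $\pi_{x,L}(y)=\pi_{x',L}(y')$, where $L$ is the line through $x$ and $x'$.

\begin{prop}
Every outcome $G(d,q)$ is a primitive strongly regular graph with valency $\kappa=(M+1)(N-1)$ and restricted eigenvalues $r=N-M-1$ and $s=-M-1$. In particular, $h=N$.
\end{prop}
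\begin{proof}
Let $A$ be the adjacency matrix. On functions that are constant on fibers, $A+I$ acts as $(N-M)I+MJ$. For $x\in L$, consider the functions $\psi\circ\pi_{x,L}$ supported on the fiber of $x$, where $\sum_c\psi(c)=0$. Nonparallel hyperplanes meet in $M/q$ points, so these spaces are mutually orthogonal. Since $R(q-1)=N-1$, they span the orthogonal complement of the functions that are constant on fibers. On the sum of the $q$ spaces that belong to one line, $A+I$ acts as $M(J_q-I_q)\otimes I_{q-1}$, with eigenvalues $N-M$ and $-M$. Thus the graph is connected and regular with three eigenvalues, and $r>0$, $s<-1$.
\end{proof}

These are the parameters of the Latin square graph formed by $M+1$ parallel classes of an affine plane of order $N$. An unused parallel class colors that graph with $N$ colors. Apply \eqref{merge} with the smallest multiple $k'\geq N$ of $k$. It follows that the Latin square graph has $g_k\geq\bar g_k/2$ for all $k$, and $g_k=\bar g_k$ if $k$ divides $N$ or $k\geq N$. So no bound that depends only on the parameters can detect the gaps found below.

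We need a formula for the number $e(S)$ of edges inside a set $S$ of $t$ vertices. For $v\in\R^q$, let $\tilde v$ be its projection orthogonal to the all-ones vector. Put
\[
S_x=\{y:(x,y)\in S\},\quad w_x=|S_x|,\quad Q=\sum_xw_x^2,\quad W_L=\sum_{x\in L}w_x.
\]
Define $v_{x,L}\in\R^q$ by $v_{x,L}(c)=|\{y\in S_x:\pi_{x,L}(y)=c\}|$, and let
\[
X_L=\sum_{x,x'\in L,\ x\neq x'}\ip{\tilde v_{x,L}}{\tilde v_{x',L}},\qquad X=\sum_LX_L .
\]
The number of edges of $S$ between two fibers is $w_xw_{x'}/q+\ip{\tilde v_{x,L}}{\tilde v_{x',L}}$, so
\begin{equation}\label{edges}
2e(S)=\frac{t^2}{q}-t+\Bigl(1-\frac1q\Bigr)Q+X .
\end{equation}
Two distinct points lie in $(M-1)/(q-1)$ hyperplanes, which gives
\begin{equation}\label{parseval}
\sum_{L\ni x}\|\tilde v_{x,L}\|^2=Mw_x-\frac{w_x^2}{q}\leq Mw_x .
\end{equation}
Finally, $X_L=\|\sum_{x\in L}\tilde v_{x,L}\|^2-\sum_{x\in L}\|\tilde v_{x,L}\|^2$, and hence $X\geq-Mt$.

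\section{A lower bound on the max-$k$-cut}\label{sec:lower}

For $k=2$, bounds of the following kind are due to Shearer \cite{She} and Carlson et al.\ \cite{CKL}, see also \cite{GJS}. We use Shearer's idea of correcting a random choice according to the choices of the neighbors.

\begin{thm}\label{thm:lower}
Let $k\geq2$, $f\geq2$, and $F=\min\{k,f\}$. Let $G$ be a $\kappa$-regular graph, $\kappa\geq1$, in which every edge lies in at most $\kappa/f$ triangles. Then
\[
g_k(G)=\Omega\Bigl(\min\Bigl\{\frac{kf}{\kappa},\ \sqrt{\frac{k\log F}{\kappa}},\ 1\Bigr\}\Bigr).
\]
\end{thm}
\begin{proof}
Let $F_0$ be a large constant. If $f<F_0$, apply \eqref{merge} with $\kappa<k'\leq\kappa+k$, for which $g_{k'}=1$. The case $k<F_0\leq f$ reduces by \eqref{merge} to a multiple $k'\in[F_0,2F_0]$. So we assume $F\geq F_0$, and put
\[
\alpha=\frac1k,\quad \nu=\frac\kappa k,\quad
\delta_1=\frac1{10}\min\Bigl\{1,\sqrt{\frac{\log F}{\nu}}\Bigr\},\quad
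\delta=\min\Bigl\{\delta_1,\frac{(k-1)f}{2\kappa}\Bigr\}.
\]
We show that $g_k\geq\delta/32$.

We first construct one random set. Let $\xi_v$ $(v\in V)$ be independent Bernoulli variables with mean $\alpha$, and let $B_v=\sum_{u\sim v}\xi_u$. Let $\beta$ be the probability of the event $\mathcal E_v=\{B_v\leq(1-\delta_1)\nu\}$. We claim that $\beta\geq F^{-1/2}$. If $\nu\leq\frac14\log F$, then $\beta\geq(1-\alpha)^\kappa\geq e^{-2\nu}$. Otherwise we use the reverse Chernoff bound $\beta\geq\exp(-9\delta_1^2\nu)$, which holds when $\alpha,\delta_1\leq\frac12$ and $\delta_1^2\nu\geq3$ \cite{KY}.

It follows that $\phi_v=(\alpha/\beta)1_{\mathcal E_v}$ lies in $[0,1]$, and it has mean $\alpha$. Define $\delta_2\geq\delta_1$ by $\Ex[B_v\mid\mathcal E_v]=(1-\delta_2)\nu$. By symmetry, $\Cov(\xi_u,\phi_v)=-\alpha^2\delta_2$ for every edge $uv$.

Expand $\phi_v$ in the orthonormal basis of products of the standardized $\xi_u$. All its coefficients of degree $j$ on the neighbors of $v$ have the same value $c_j$. Here $c_1^2=\alpha^2\delta_2^2/(k-1)$ and $\sum_j\binom\kappa jc_j^2=\alpha^2/\beta$. If the edge $uv$ lies in $\lambda$ triangles, then $\binom\lambda j\leq f^{-j}\binom\kappa j$, and so
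\[
\Cov(\phi_u,\phi_v)=\sum_{j\geq1}\binom\lambda jc_j^2\leq\alpha^2\Bigl(\frac{\kappa\delta_2^2}{f(k-1)}+f^{-3/2}\Bigr).
\]
Let $\theta=\delta/(2\delta_2)\leq\frac12$. Given $\xi$, put each $v$ into the set independently with probability $(1-\theta)\xi_v+\theta\phi_v$. Every vertex is then included with probability $\alpha$. The covariance of the indicators of two adjacent vertices is at most
\[
\alpha^2\Bigl(-\frac\delta2+\frac{\kappa\delta^2}{4f(k-1)}+\frac{\delta^2}{4\delta_1^2f^{3/2}}\Bigr)\leq-\frac{\alpha^2\delta}{4},
\]
where we used $\delta\leq f\min\{1,1/\nu\}\leq100f\delta_1^2$. Their correlation $\rho$ thus satisfies $-\frac1{k-1}\leq\rho\leq-\frac{\delta}{4(k-1)}$.

Now take $k$ independent copies of this set. Each vertex chooses as its color a random copy that contains it, or a uniformly random color if there is none. Let $p_i(z)$ be the probability of color $i$, given the membership vector $z\in\{0,1\}^k$. Then $\Ex p_i=1/k$ and
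\[
\Cov(p_i,z_i)=\frac{1-(1-\alpha)^k}{k}-\frac1{k^2}\geq\frac1{2k}.
\]
Let $\omega_j$ be the sum of the squared coefficients of degree $j$ in the orthonormal expansions of $p_1,\dots,p_k$. We have $\omega_0=1/k$, $\omega_1\geq1/4$, and $\sum_j\omega_j\leq1$. An edge is therefore uncut with probability
\[
\sum_j\omega_j\rho^j\leq\frac1k+\frac\rho4+\rho^2\leq\frac1k+\frac\rho8\leq\frac{1-\delta/32}{k}.\qedhere
\]
\end{proof}

\section{The sharp order for $d=2$}\label{sec:plane}

In this section we show that Theorem \ref{thm:lower} is tight for $G(2,q)$, whose parameters are
\begin{equation}\label{params}
(n,\kappa,\lambda,\mu)=\bigl(q^4,\ (q+1)(q^2-1),\ 2q^2-q-2,\ q^2+q\bigr).
\end{equation}

\subsection{A lower tail inequality}

The vectors $v_{x,L}$ may be concentrated on a few coordinates, so the upper tail of $X_L$ can be heavy. Nonnegativity controls the lower tail, as it does in Janson's inequality \cite{Jan}.

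We use the following facts on negative association \cite{JP}. The coordinates of independent, uniformly permuted vectors are negatively associated, and so are increasing functions of disjoint sets of these coordinates. If $\xi_1,\xi_2,\dots$ are negatively associated, then $\Ex\prod\psi_c(\xi_c)\leq\prod\Ex\psi_c(\xi_c)$ for nonnegative functions $\psi_c$ that are all nondecreasing or all nonincreasing. See \cite{Sko} for an earlier application to collision counts.

\begin{lem}\label{lem:tail}
Let $v_1,\dots,v_m$ be obtained from fixed nonnegative vectors in $\R^q$ by independent uniform permutations of the coordinates. Let $T=\sum_i\|v_i\|^2$ and $\Phi=\sum_{i\neq j}\ip{\tilde v_i}{\tilde v_j}$. Then $\Ex e^{-\theta\Phi}\leq\exp(K\theta^2T^2/q)$ for all $\theta\geq0$, where $K=300$.
\end{lem}
\begin{proof}
Since $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, every random variable $\xi\geq0$ satisfies
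\begin{equation}\label{onesided}
\Ex e^{-\theta(\xi-\Ex\xi)}\leq e^{\theta^2\Ex\xi^2/2}.
\end{equation}
By negative association, a fixed $p\geq0$ and a uniformly permuted $v\geq0$ therefore satisfy
\begin{equation}\label{linear}
\Ex e^{-\ip{p}{\tilde v}}\leq\exp\bigl(\|p\|^2\|v\|^2/(2q)\bigr).
\end{equation}

Scale so that $T=q$. Write $v_i=a_i+b_i$, where $a_i$ keeps the entries larger than $1$ and $b_i$ keeps the others. For $I\subseteq\{1,\dots,m\}$, put $A_I=\sum_{i\in I}a_i$ and $\Phi_I=\sum_{i,j\in I,\,i\neq j}\ip{\tilde a_i}{\tilde a_j}$. Since $\sum_i\|a_i\|_1\leq\sum_i\|a_i\|^2\leq q$, we have
\begin{equation}\label{self}
\|A_I\|^2\leq\Phi_I+2q.
\end{equation}
Expose the $a_j$, $j\in I$, one at a time, and apply \eqref{linear} with $p$ equal to $2\theta$ times the sum of the earlier ones. By nonnegativity each such sum has norm at most $\|A_I\|$. Thus $\Ex\exp(-\theta\Phi_I-2\theta^2\|A_I\|^2)\leq1$, and \eqref{self} gives $\Ex e^{-(\theta+2\theta^2)\Phi_I}\leq e^{4\theta^2q}$. As $\theta+2\theta^2\geq\theta$ takes all nonnegative values,
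\begin{equation}\label{heavy}
\Ex e^{-\theta\Phi_I}\leq e^{4\theta^2q}\qquad(\theta\geq0).
\end{equation}

Write $\Phi=\Phi'+\Phi''$, where $\Phi''=\sum_{i\neq j}\ip{\tilde b_i}{\tilde b_j}$. Then $\Phi'$ is the average, over all $I$, of $4\Phi_I+8\sum_{j\notin I}\ip{A_I}{\tilde b_j}$. Apply Jensen's inequality, condition on the vectors indexed by $I$, and use \eqref{linear}--\eqref{heavy}. For $\theta\leq1/8$ we obtain
\[
\Ex e^{-\theta\Phi'}\leq\max_I e^{64\theta^2q}\,\Ex e^{-(4\theta-32\theta^2)\Phi_I}\leq e^{128\theta^2q}.
\]

Next, $\Phi''=\|\tilde B\|^2-\Ex\|\tilde B\|^2$ for $B=\sum_ib_i$. Each coordinate of $\tilde B$ is a sum of independent centered variables of absolute value at most $1$ and total variance at most $1$. Its fourth moment is thus at most $4$. Split $\|\tilde B\|^2$ into the sums of squares of the positive and of the negative parts of the coordinates. Each is a sum of monotone functions of negatively associated variables. By \eqref{onesided} and Cauchy--Schwarz, $\Ex e^{-\theta\Phi''}\leq e^{4\theta^2q}$.

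Another application of Cauchy--Schwarz gives $\Ex e^{-\theta\Phi}\leq e^{264\theta^2q}$ for $\theta\leq1/16$. For larger $\theta$, the claim follows from $\Phi\geq-q$.
\end{proof}

\subsection{Sparse sets}

The variance in Lemma \ref{lem:tail} is large if many pairs in the sets $S_x$ determine the direction assigned to $L$. For $d=2$, each such pair is an edge of $S$ and is counted for exactly one line $L$. These edges compensate for the larger variance.

\begin{prop}\label{prop:sparse}
With positive probability, every vertex set $S$ of $G(2,q)$ satisfies
\[
2e(S)\geq\frac{|S|^2}{q}-550\,|S|^{3/2}\sqrt{\frac{\log q}{q}}.
\]
\end{prop}
\begin{proof}
Fix the assignment of parallel classes, so that only the labels are random, and fix $S$ with $|S|=t$. The inequality is trivial if $t\leq q$. It also holds if $Q-t\geq t^2/q$, because fibers are cliques. In the remaining case,
\[
\sum_LW_L^2=t^2+qQ\leq3t^2 .
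\]
Put $T_L=\sum_{x\in L}\|v_{x,L}\|^2\geq W_L$ and $Z_L=X_L+(1-1/q)(T_L-W_L)$. The $Z_L$ are independent. Since $\sum_L(T_L-W_L)=Q-t$, equation \eqref{edges} becomes
\[
2e(S)=\frac{t(t-1)}{q}+\sum_LZ_L .
\]
From $w_x^2\geq\|v_{x,L}\|^2$ we get $X_L\geq-(1-1/q)T_L$, so $Z_L\geq-W_L$. We claim that
\begin{equation}\label{Z}
\Ex e^{-\theta Z_L}\leq\exp(16K\theta^2W_L^2/q)\qquad(\theta\geq0).
\end{equation}
If $T_L\leq2W_L$, this follows from Lemma \ref{lem:tail}. Otherwise $Z_L\geq X_L+T_L/4$. For $\theta\leq\theta_0:=q/(8KT_L)$, the lemma then gives $\Ex e^{-\theta Z_L}\leq e^{-\theta T_L/8}\leq1$. For $\theta>\theta_0$,
\[
\Ex e^{-\theta Z_L}\leq e^{\theta W_L}\,\Ex e^{-\theta_0Z_L}\leq\exp\Bigl(\theta W_L-\frac{q}{64K}\Bigr),
\]
and \eqref{Z} follows from the inequality of arithmetic and geometric means.

Hence $\Pr(\sum_LZ_L\leq-z)\leq\exp(-z^2q/(192Kt^2))$. For $z=540\,t^{3/2}\sqrt{(\log q)/q}$ this is at most $q^{-5t}$. There are at most $q^{4t}$ sets of size $t$, and $\sum_{t>q}q^{-t}<1$. The term $t/q$ is absorbed by raising $540$ to $550$.
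\end{proof}

\subsection{The max-$k$-cut and the chromatic number}

\begin{thm}\label{thm:sharp}
Let $q$ be a prime power and $k\geq2$. The minimum of $g_k(G)$ over all strongly regular graphs with parameters \eqref{params} is
\[
\Theta\Bigl(\min\Bigl\{\frac{k}{q^2},\ \sqrt{\frac{k\log q}{q^3}},\ 1\Bigr\}\Bigr).
\]
For each $q$, a single graph attains this order for all $k$.
\end{thm}
\begin{proof}
The lower bound is Theorem \ref{thm:lower} with $f=\kappa/\lambda$, which is at least $2$ and of order $q$. For $k<q$ the difference between $\log F$ and $\log q$ does not matter, because then $k/q^2\leq\sqrt{k/q^3}$.

For the upper bound, take a graph as in Proposition \ref{prop:sparse}. By \eqref{bound}, $g_k\leq\min\{k/q^2,1\}$. It thus suffices to prove $g_k\leq2\eta$, where $\eta=550\sqrt{k(\log q)/q^3}$, under the assumptions $k\geq q$ and $\eta\leq1$. Let $S_1,\dots,S_k$ be a partition with sizes $t_i$, and let $\bar t=n/k$. Since $t_i^{3/2}\leq(t_i^2+t_i\bar t)/(2\sqrt{\bar t})$,
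\[
\sum_i2e(S_i)\geq\Bigl(1-\frac\eta2\Bigr)\sum_i\frac{t_i^2}{q}-\frac{\eta n\bar t}{2q}\geq(1-\eta)\frac{nq^3}{k}.
\]
As $q^3\geq(1-1/q)\kappa$, we conclude that $g_k\leq\eta+1/q\leq2\eta$.
\end{proof}

The worst ratio $g_k/\bar g_k$ for these parameters is therefore of order $\sqrt{q(\log q)/k}$ for $q\log q\leq k\leq q^2$. It is of order $\sqrt{k(\log q)/q^3}$ for $q^2\leq k\leq q^3/\log q$, and of order $1$ for all other $k$.

By Proposition \ref{prop:sparse}, the same graph has independence number $O(q\log q)$. Its chromatic number is thus $\Omega(q^3/\log q)$, whereas the Laplacian bound of \cite[\S3.3]{DS} equals $h=q^2$. The additional inequalities considered in \cite{DS} do not close the gap for the max-$k$-cut either.

\begin{cor}
For every $k\geq5$ there is a primitive strongly regular graph for which \eqref{sdp}, with all triangle and independent set inequalities, has value $|E|$, while
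\[
\mc_k(G)\leq\Bigl(1-\frac1k+O\bigl(k^{-5/4}\sqrt{\log k}\bigr)\Bigr)|E|.
\]
\end{cor}
\begin{proof}
Choose a power $q$ of $2$ with $q^2<k\leq4q^2$. The graph of Theorem \ref{thm:sharp} satisfies the displayed inequality. Let $A$ be its adjacency matrix and $Y=I+(J-I-A)/(q^2-q)$. This matrix has eigenvalue $q^2$ on the all-ones vector, and its other eigenvalues are $0$ and $q/(q-1)$. So $Y\succeq J/q^2$, and $Y$ is feasible for \eqref{sdp} with value $|E|$. Its off-diagonal entries lie in $[0,\frac12]$, which implies the triangle inequalities. If $|U|=k+1\geq q^2+2$, then $Y\succeq J/q^2$ gives $\sum_{\{i,j\}\subseteq U}y_{ij}\geq|U|(|U|-q^2)/(2q^2)\geq1$.
\end{proof}

\section{A polylogarithmic number of classes}\label{sec:few}

For $d>2$ a pair of points lies in many hyperplanes, and the compensation in Proposition \ref{prop:sparse} is no longer available. We now also use the randomness of the parallel classes.

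\begin{thm}\label{thm:few}
Let $q$ be a power of $2$, $d\geq2$, and $q^2\leq k\leq q^d$. With positive probability, $G=G(d,q)$ satisfies
\[
g_k(G)=O\bigl(q^{-1/6}\log^2n\bigr)\,\bar g_k(G).
\]
\end{thm}

For $k\geq16$ we may choose $q$ with $q^2\leq k<4q^2$ and any $d\geq3$, which gives the ratio $O(k^{-1/12}\log^2n)$. The smallest such $d$ with $n\geq\exp(k^{1/48})$ gives the ratio $O(k^{-1/24})$ stated in the introduction.

For the proof we put
\[
\ell=\log n,\quad \varepsilon=\ell^2q^{-1/6},\quad t_0=\frac{4n}{k},\quad W_0=M\sqrt q,\quad D=Mq^{-1/3}.
\]
Note that $4N\leq t_0\leq4M^2$. By \eqref{bound} we may assume that $\varepsilon\leq1$, and hence that $q^{1/6}\geq4$. A line is \emph{rich} for $S$ if $W_L>W_0$. We repeatedly replace a set by a small random sample. This is Maurey's empirical method, as used for restricted isometries in \cite{RV,HR}.

\subsection{Rich lines}

For $P\subseteq\F_q^d$ and a parallel class $\xi$, let $a_\xi(P)=\sum_{H\in\xi}(|P\cap H|-|P|/q)^2$. Put $\gamma=32/\sqrt q$. In the next lemma the coefficient $1$ of $w^2$ is essential, because this term has to cancel against $Q$ in \eqref{edges}.

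\begin{lem}\label{lem:dir}
Let $\Gamma$ be a uniformly random set of parallel classes of a given size at most $\gamma R$. There is a function $\zeta=\zeta(\Gamma)\geq0$ with $\Ex e^{\zeta/2}\leq1+1/N$ such that every $P\subseteq\F_q^d$, with $w=|P|$, satisfies
\[
\sum_{\xi\in\Gamma}a_\xi(P)\leq w^2+O(\varepsilon)(w^2+Mw)+4\zeta Mwq^{-1/3}.
\]
\end{lem}
\begin{proof}
First consider the $m=\lceil q^{1/3}\rceil$ classes with the largest values $a_\xi=a_\xi(P)$. For these classes let $\psi_\xi(y)=|P\cap H|$, where $y\in H\in\xi$. Pointwise,
\[
\sum_\xi\psi_\xi\leq\max_\xi\psi_\xi+\Bigl(\sum_{\xi\neq\xi'}\psi_\xi\psi_{\xi'}\Bigr)^{1/2}.
\]
For $\xi\neq\xi'$, the sum of $\psi_\xi\psi_{\xi'}$ over $\F_q^d$ is $w^2M/q$. Since $a_\xi\leq\sum_{y\in P}\psi_\xi(y)$, Cauchy--Schwarz shows that these $m$ classes contribute at most
\[
w^2+mw\sqrt{wM/q}\leq w^2+q^{-1/6}(w^2+Mw).
\]

By \eqref{parseval}, all other classes have $a_\xi\leq Mw/m$. Also, a nonzero $a_\xi$ lies in $[\frac12,w^2]$. We group these classes by the power $\eta$ of $2$ with $\eta\leq a_\xi<2\eta$, so that $\frac12\leq\eta\leq\min\{w^2,Mw/m\}$.

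To describe one group, we count collisions in a sample, as in \cite{GR}. Let $\tau=\lceil200w\sqrt{\eta+w^2/q}/\eta\rceil$. Draw $y_1,\dots,y_\tau,y'_1,\dots,y'_\tau$ independently and uniformly from $P$, and put
\[
\hat a_\xi=\frac{w^2}{\tau^2}\,\bigl|\{(i,j):y_i,y'_j\text{ lie in the same hyperplane of }\xi\}\bigr|-\frac{w^2}{q}.
\]
Then $\Ex\hat a_\xi=a_\xi$. Let $\sigma^2=a_\xi+w^2/q=\sum_{H\in\xi}|P\cap H|^2$. One collision indicator has variance at most $\sigma^2/w^2$. Its conditional mean, given one of the two points, has variance at most $\sigma a_\xi/w^3$. Hence
\[
\operatorname{Var}\hat a_\xi\leq\frac{2w\sigma}{\tau}a_\xi+\Bigl(\frac{w\sigma}{\tau}\Bigr)^2\leq\frac{3}{200}\max\{a_\xi,\eta\}^2 .
\]
So $|\hat a_\xi-a_\xi|\leq\frac14\max\{a_\xi,\eta\}$ with probability at least $3/4$. Repeat the experiment $O(\ell)$ times, and let $\Delta$ be the set of classes with $\hat a_\xi\geq\eta/2$ in a majority of the trials. For some outcome,
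\[
\{\xi:a_\xi\geq\eta\}\subseteq\Delta\subseteq\{\xi:a_\xi\geq\eta/4\},
\]
and then $|\Delta|\leq4Mw/\eta$. Given $w$ and $\eta$, the samples determine $\Delta$. Thus $\Delta$ belongs to a family $\mathcal D_{w,\eta}$ that does not depend on $P$ and has $\log|\mathcal D_{w,\eta}|=O(\ell^2\tau)$.

For fixed $\Delta$, negative association gives $\Ex e^{|\Delta\cap\Gamma|}\leq e^{2\gamma|\Delta|}$. Let $\zeta\geq0$ be minimal such that
\[
|\Delta\cap\Gamma|\leq2\gamma|\Delta|+\log|\mathcal D_{w,\eta}|+4\log N+\zeta
\]
for all $w$, $\eta$, and $\Delta\in\mathcal D_{w,\eta}$. There are at most $N^3$ pairs $(w,\eta)$, so $\Pr(\zeta>z)\leq e^{-z}/N$. This gives $\Ex e^{\zeta/2}\leq1+1/N$. The classes of $\Gamma$ in the group of $\eta$ contribute at most
\[
2\eta|\Delta\cap\Gamma|\leq16\gamma Mw+O(\ell^2)\bigl(w\sqrt\eta+w^2/\sqrt q\bigr)+2\eta\zeta .
\]
Sum over the $O(\ell)$ values of $\eta\leq Mw/m$. The terms with $\sqrt\eta$ and $\eta$ form geometric series, and the result follows.
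\end{proof}

\begin{lem}\label{lem:rich}
With probability at least $3/4$, every $S$ with $|S|\leq t_0$ and $Q\leq2Mt_0$ satisfies
\[
\sum_{L\text{ rich}}\ \sum_{x\in L}\|\tilde v_{x,L}\|^2\leq Q+O(\varepsilon Mt_0).
\]
\end{lem}
\begin{proof}
Keep each vertex of $S$ with probability $p=\min\{1,C\ell/W_0\}$, for a large constant $C$. Let $\mathcal L$ be the set of lines whose fibers together contain at least $pW_0/2$ kept vertices. By the inequalities of Chernoff and Markov, there is an outcome with at most $2pt_0$ kept vertices in which $\mathcal L$ contains all rich lines, and only lines with $W_L\geq W_0/4$. So $\mathcal L$ belongs to a fixed family of size $\exp(O(\ell^2t_0/W_0))$.

Fix a member $\mathcal L$ of this family. If $x$ lies on at most $\gamma R$ of its lines, let $\zeta_x$ be the value of $\zeta$ on the parallel classes assigned to these lines at $x$. Otherwise let $\zeta_x=0$. The $\zeta_x$ are independent, so $\Ex\exp(\sum_x\zeta_x/2)\leq e$. With probability at least $3/4$, we therefore have $\sum_x\zeta_x=O(\ell^2t_0/W_0)$ for all members of the family.

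Return to $S$ and its set $\mathcal L$. If $w_x\leq W_0/8$, then $x$ lies on at most $8t_0/W_0\leq\gamma R$ lines of $\mathcal L$, because these lines meet only in $x$. By Lemma \ref{lem:dir}, such points contribute at most
\[
Q+O(\varepsilon)(Q+Mt_0)+MW_0q^{-1/3}\sum_x\zeta_x=Q+O(\varepsilon Mt_0).
\]
By \eqref{parseval}, every other point contributes at most $Mw_x\leq8w_x^2/\sqrt q$. These terms add up to $O(\varepsilon Mt_0)$.
\end{proof}

\subsection{Pairs of labels with small load}

For a line $L$ and a pair of distinct labels, write $\rho=(L,\{c,c'\})$. Fix an order of each pair, and define $u_\rho\in\R^L$ and the \emph{load} $b_\rho$ by
\[
u_\rho(x)=v_{x,L}(c)-v_{x,L}(c'),\qquad b_\rho=\sum_{x\in L}\bigl(v_{x,L}(c)+v_{x,L}(c')\bigr).
\]
Note that $\|u_\rho\|\leq b_\rho$. Let $Y_\rho=\sum_{x\neq x'}u_\rho(x)u_\rho(x')$. Summing over the $\rho$ that belong to $L$, we have
\begin{equation}\label{pairs}
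\frac1q\sum_\rho Y_\rho=X_L,\qquad\frac1q\sum_\rho\|u_\rho\|^2=\sum_{x\in L}\|\tilde v_{x,L}\|^2 .
\end{equation}
Let $\varphi$ be $1$ on $[0,D]$, $0$ on $[2D,\infty)$, and linear in between.

We use a theorem of Krahmer, Mendelson, and Rauhut \cite[Thm.~1.4]{KMR}, combined with Dudley's entropy bound. Let $\mathcal A=-\mathcal A$ be a finite set of matrices of Frobenius norm at most $a$. Let $\mathcal N(\delta)$ be its covering number at radius $\delta$ in the operator norm, and let $\Lambda=\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta$. Then a vector $\sigma$ of independent uniform signs satisfies
\begin{equation}\label{kmr}
\Ex\max_{A\in\mathcal A}\bigl|\|A\sigma\|^2-\|A\|_F^2\bigr|=O(a\Lambda+\Lambda^2).
\end{equation}

\begin{lem}\label{lem:light}
With probability at least $3/4$, every $S$ with $|S|\leq t_0$ satisfies
\[
\Bigl|\frac1q\sum_\rho\varphi(b_\rho)^2Y_\rho\Bigr|=O(\varepsilon Mt_0),
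\]
where the sum runs over all lines and all pairs of labels.
\end{lem}
\begin{proof}
Split the sum into $q-1$ parts according to $c+c'$. By Markov's inequality, it suffices to bound the expected maximum absolute value of each part by $O(\varepsilon Mt_0)$.

Since $q$ is even, the pairs of labels in one part are disjoint. For every $x\in L$ and each of these pairs, swap the two labels of $\pi_{x,L}$ independently with probability $1/2$. This preserves the distribution of the graph. It fixes every $b_\rho$ and multiplies the numbers $u_\rho(x)$ by independent signs $\sigma$. Condition on the graph before the swaps. Let $A_S$ be the matrix with rows $\varphi(b_\rho)u_\rho$, placed in disjoint sets of columns. Our part of the sum is then $\|A_S\sigma\|^2-\|A_S\|_F^2$.

We apply \eqref{kmr} to $\mathcal A=\{\pm A_S:|S|\leq t_0\}$. By \eqref{parseval}, $\|A_S\|_F^2\leq2Mt_0$. For matrices of this shape the operator norm is the largest norm of a row, so $\|A_S\|\leq2D$. We claim that
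\begin{equation}\label{cover}
\log\mathcal N(\delta)=O\bigl(\min\{t_0\ell,\ t_0D\ell^2/\delta^2\}\bigr)\qquad(0<\delta\leq2D).
\end{equation}
The first estimate counts all sets $S$. For the second, let $p=CD\ell/\delta^2$ with $C$ a large constant; we may assume that $p<1$. Keep each vertex of $S$ with probability $p$ and give it weight $1/p$. Define $b'_\rho$, $u'_\rho$, and $A'$ from this weighted sample in the same way as before.

The error $(b'_\rho-b_\rho,u'_\rho-u_\rho)$ is a sum of independent centered vectors of norm at most $\sqrt2/p$ and total variance at most $2b_\rho/p$. There are at most $n$ rows. By Bernstein's inequality in Hilbert space \cite{Pin} and Markov's inequality, some sample of at most $2pt_0$ vertices has error of norm
\[
O\bigl(\sqrt{b_\rho\ell/p}+\ell/p\bigr)
\]
in every row. If $b_\rho>4D$, this is at most $b_\rho/2$, and the row vanishes in both $A_S$ and $A'$. If $b_\rho\leq4D$, it is at most $\delta/5$. The two rows then differ in norm by at most
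\[
\|u'_\rho-u_\rho\|+|b'_\rho-b_\rho|\,\|u_\rho\|/D\leq\delta .
\]
Counting the samples proves \eqref{cover}. It follows that $\Lambda=O(\ell^2\sqrt{t_0D})=O(\varepsilon\sqrt{Mt_0})$, and \eqref{kmr} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:few}}

Take a graph for which the conclusions of Lemmas \ref{lem:rich} and \ref{lem:light} hold. We first show that every set $S$ of size $t\leq t_0$ satisfies
\begin{equation}\label{small}
2e(S)\geq t^2/q-O(\varepsilon Mt_0).
\end{equation}
If $X\geq0$ or $Q>2Mt_0$, this follows from \eqref{edges} and $X\geq-Mt$. So assume that $X<0$ and $Q\leq2Mt_0$. By \eqref{parseval}, the vectors $H_L=\sum_{x\in L}v_{x,L}$ then satisfy $\sum_L\|\tilde H_L\|^2\leq Mt_0$.

In view of \eqref{pairs} and Lemma \ref{lem:light}, it remains to estimate
\[
E_L=\frac1q\sum_\rho\bigl(1-\varphi(b_\rho)^2\bigr)Y_\rho ,
\]
where $\rho$ runs over the pairs that belong to $L$. For a rich line we use $Y_\rho\geq-\|u_\rho\|^2$, which gives $E_L\geq-\sum_{x\in L}\|\tilde v_{x,L}\|^2$.

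For any other line we have $W_L/q\leq Dq^{-1/6}\leq D/4$, and we use $Y_\rho\geq-2H_L(c)H_L(c')$. A pair contributes to $E_L$ only if one of its labels $c$ has $H_L(c)>D/2$. Such a label has $\tilde H_L(c)\geq H_L(c)/2>D/4$, and so $H_L(c)\leq8\tilde H_L(c)^2/D$. Hence
\[
E_L\geq-\frac{2W_L}{q}\sum_{c:\,H_L(c)>D/2}H_L(c)\geq-16q^{-1/6}\|\tilde H_L\|^2 .
\]
Together with the two lemmas, these estimates give $X\geq-Q-O(\varepsilon Mt_0)$. Now \eqref{small} follows from \eqref{edges}.

Let $S_1,\dots,S_k$ be any partition, with sizes $t_i$. A class with $t_i>t_0$ satisfies $2e(S_i)\geq t_i^2/q-(M+1)t_i$ by \eqref{edges}. It also satisfies
\[
\frac{(t_i-n/k)^2}{q}\geq\frac{9t_i^2}{16q}\geq\frac94Mt_i\geq(M+1)t_i .
\]
We apply \eqref{small} to the other classes and use $\sum_it_i^2=n^2/k+\sum_i(t_i-n/k)^2$. This yields
\[
\sum_i2e(S_i)\geq\frac{n^2}{qk}-O(\varepsilon Mn).
\]
Since $\kappa\leq n/q+N$ and $N/k\leq M/q$, we obtain $n\kappa g_k/k=O(\varepsilon Mn)$. On the other hand, $k\leq h$ implies $n\kappa\bar g_k/k=n|s|(k-1)/k\geq Mn/2$. Thus $g_k=O(\varepsilon)\bar g_k$. \qed

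\section{Conclusion}

For the parameters \eqref{params}, Theorem \ref{thm:sharp} determines up to a constant factor, for every $k$, by how much the bound of Van Dam and Sotirov can overestimate the gain. Theorem \ref{thm:few} shows that a loss polynomial in $k$ persists when $k$ is polylogarithmic in the number of vertices. In both cases another graph with the same parameters comes within a factor $2$ of the bound. Any larger improvement must therefore use more than the spectrum.

Two questions remain open. First, the worst ratio $g_k/\bar g_k$ over all strongly regular graphs lies between $1/(3k)$ and $O(k^{-1/4}\sqrt{\log k})$, and we do not know the right exponent. Second, Theorem \ref{thm:few} says nothing when $k$ is fixed and $n\to\infty$. We do not know whether the limiting worst ratio in that regime tends to zero as $k$ grows.

\begin{thebibliography}{99}
\bibitem{BCIM} A.E. Brouwer, S.M. Cioab\u{a}, F. Ihringer, M. McGinnis. The smallest eigenvalues of Hamming graphs, Johnson graphs and other distance-regular graphs with classical parameters. \emph{J. Combin. Theory Ser. B} 133 (2018), 88--121.
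\bibitem{CKL} C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, L. Trevisan. Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. arXiv:1810.10044.
\bibitem{DS} E.R. van Dam, R. Sotirov. New bounds for the max-$k$-cut and chromatic number of a graph. \emph{Linear Algebra Appl.} 488 (2016), 216--234.
\bibitem{FDF} D.G. Fon-Der-Flaass. New prolific constructions of strongly regular graphs. \emph{Adv. Geom.} 2 (2002), 301--306.
\bibitem{FJ} A. Frieze, M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. \emph{Algorithmica} 18 (1997), 67--81.
\bibitem{GJS} S. Glock, O. Janzer, B. Sudakov. New results for MaxCut in $H$-free graphs. arXiv:2104.06971.
\bibitem{GW} M.X. Goemans, D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42 (1995), 1115--1145.
\bibitem{GR} O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
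\bibitem{HR} I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{Proc. SODA} 2016, 288--297.
\bibitem{Jan} S. Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms} 1 (1990), 221--229.
\bibitem{JP} K. Joag-Dev, F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983), 286--295.
\bibitem{KY} P. Klein, N.E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44 (2015), 1154--1172.
\bibitem{KMR} F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67 (2014), 1877--1904.
\bibitem{MP} B. Mohar, S. Poljak. Eigenvalues and the max-cut problem. \emph{Czechoslovak Math. J.} 40 (1990), 343--352.
\bibitem{Muz} M. Muzychuk. A generalization of Wallis--Fon-Der-Flaass construction of strongly regular graphs. \emph{J. Algebraic Combin.} 25 (2007), 169--187.
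\bibitem{Nik} V. Nikiforov. Max $k$-cut and the smallest eigenvalue. arXiv:1604.02088.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.
\bibitem{RV} M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.
\bibitem{She} J.B. Shearer. A note on bipartite subgraphs of triangle-free graphs. \emph{Random Structures Algorithms} 3 (1992), 223--226.
\bibitem{Sko} M. Skorski. Concentration bounds for the collision estimator. arXiv:2006.07366.
\bibitem{TG} R. Tate, S. Gupta. Comparison of hyperplane rounding for Max-Cut and Quantum Approximate Optimization Algorithm over certain regular graph families. arXiv:2509.24108.
\bibitem{Wal} W.D. Wallis. Construction of strongly regular graphs using affine designs. \emph{Bull. Austral. Math. Soc.} 4 (1971), 41--49.
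\end{thebibliography}

\end{document}
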